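# A Sharp Connectivity Condition for Generic Pose Recovery from Directed Bearings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a graph condition under which body-frame bearings determine a robot team in $\mathbb R^3$. Suppose that the sensing graph is 7-connected when its directions are ignored, and that every robot that both observes and is observed measures at least nine bearings. We prove that, at generic positions, the bearings then determine all positions, and the orientations of all measuring robots, uniquely up to a similarity. The network is also infinitesimally angle rigid. The second hypothesis is vacuous for camera–point networks, so every 7-connected visibility graph has a unique generic calibrated reconstruction. Seven cannot be lowered to six. The second hypothesis cannot be dropped, although nine may not be optimal.

## I. Introduction

A camera gives a robot the directions to other robots, expressed in its own frame. Whether these bearings determine the poses of a team depends on who observes whom.

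Presenza, Colombo, Mas and Giribet [1], [2] designed distributed pose observers for directed sensing graphs in which some robots measure nothing. Their structural hypothesis is *infinitesimal angle rigidity* (IAR). Like bearing rigidity in $\mathrm{SE}(3)$ [3], IAR is a rank condition. It does not tell a designer which graphs to build, and it does not exclude a second, distant configuration with the same measurements.

Graph conditions are known for bearings in a common frame [4] and for undirected planar angle networks [5]. The authors of [5] note that the corresponding condition for body-frame bearings remains unclear. In structure from motion, the usual guarantee first recovers relative poses from pairs of images with enough common points, and then applies the common-frame theory [6]. It gives nothing when every pair of cameras shares only a few points.

For distance measurements, connectivity alone suffices. Every 6-connected graph is generically rigid [7] and globally rigid [8] in the plane. Villányi [9] obtained the sharp threshold $d(d+1)$ in dimension $d$, and related results hold for some bipartite rigidity matroids [10]. These theorems do not cover directed bearings. Here a robot has three or six unknowns, the effect of an arc depends on its direction, and each rigid part has its own scale.

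We prove that the threshold for directed bearings is **seven**, provided that every robot that both observes and is observed measures at least nine bearings (Theorem 4.1). At generic positions, 7-connectivity of the undirected graph then gives both IAR and global uniqueness up to similarity. The directed graph may be acyclic, may contain any number of robots that measure nothing, and may have arbitrarily large undirected girth. For camera–point networks there is no side condition. We know of no earlier connectivity criterion for this setting.

The proof uses Villányi's idea of bounding a rank through a random vertex order [9], [11], and Connelly's comparison of tangent spaces at equivalent configurations [12]. The quadrics that appear are the critical surfaces of multiple-view geometry [13]. The new ingredients are local rank bounds forced by a second solution, and an ordering that makes them add up to the exact constant.

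Section II fixes the model. Section III proves the local bounds, and Section IV combines them. Section V proves sharpness and treats moving teams, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $\operatorname{td}(z/K)$ for the transcendence degree over a field $K$ of the coordinates of $z$. Positions are *generic* if their coordinates are algebraically independent over $\mathbb Q$.

A *similarity* is a map $y\mapsto t+gy$ with $g=\mu Q$, $\mu>0$ and $Q\in\mathrm{SO}(3)$. For two distinct matrices of this form, $g-g'$ has rank at least two, and it is invertible if $\mu\ne\mu'$. A *similarity field* is a vector field $y\mapsto t+\omega\times y+\lambda y$. These fields form a 7-dimensional space.

For $b\ne0$, we repeatedly use the polynomial in $z$
$$F_b(t,\omega;z)=(b\times z)\cdot(t+\omega\times z).$$
Its quadratic part is
$$B(b,\omega;z)=(b\cdot\omega)\|z\|^2-(b\cdot z)(\omega\cdot z).$$
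This is symmetric and bilinear in $(b,\omega)$. Taking $z\perp b$ first shows that it vanishes identically only if $b=0$ or $\omega=0$. Hence
$$F_b(t,\omega;\cdot)\equiv0\iff \omega=0\ \text{ and }\ t\in\mathbb Rb. \tag{1}$$
In particular, for fixed $b$ these polynomials form a 5-dimensional space.

### B. Robot and Network Models

The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is directed, has $N$ vertices, and has out-neighborhoods $\mathcal O_i$. Its underlying simple undirected graph is $\overline{\mathcal G}$. Robot $i$ has position $p_i\in\mathbb R^3$. It is a *camera* if $\mathcal O_i\neq\emptyset$, and *free* otherwise. It is *observed* if it has an incoming arc. A *camera–point network* is one in which no camera is observed.

A camera $i$ has an orientation $R_i\in\mathrm{SO}(3)$ and measures
$$\beta_{ij}=R_i^\top\frac{p_j-p_i}{\|p_j-p_i\|},\qquad j\in\mathcal O_i .$$
A configuration $(\boldsymbol p,\boldsymbol R)$ consists of all positions and all camera orientations. Two configurations are *similar* if a single similarity relates them, that is, $p_i'=t+\mu Qp_i$ and $R_i'=QR_i$ for all $i$.

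If camera $i$ has angular velocity $\omega_i$ in the world frame, then $\beta_{ij}$ is stationary exactly when
$$\dot p_j-\dot p_i-\omega_i\times(p_j-p_i)\in\mathbb R\,(p_j-p_i). \tag{2}$$

### C. Angle Rigidity Theory

As in [1], let $A_{\mathcal G}(\boldsymbol p)$ be the Jacobian of all products $\beta_{ij}\cdot\beta_{ik}$ with respect to $\boldsymbol p$. The framework is IAR if the null space of $A_{\mathcal G}(\boldsymbol p)$ consists of restrictions of similarity fields. Equivalently, the eighth smallest eigenvalue $\lambda_8$ of $A_{\mathcal G}^\top A_{\mathcal G}$ is positive. The next fact is from the proof of [2, Thm. 1].

**Lemma 2.1.** *Suppose that the bearings of each camera span $\mathbb R^3$. Then $A_{\mathcal G}\dot{\boldsymbol p}=0$ if and only if there are $\omega_i$ satisfying (2) on every arc.*

*Proof.* Condition (2) clearly preserves angles. Conversely, choose three independent world-frame bearings $b_k$ of camera $i$, and define $W$ by $Wb_k=\dot b_k$. Their inner products are stationary, so $W$ is skew-symmetric. For any other bearing $b$, the vector $\dot b-Wb$ is orthogonal to all three $b_k$, and therefore vanishes. ∎

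### D. Generic Rank

Let $X$ be a finite product of copies of $\mathbb R^3$, $\mathrm{SO}(3)$ and the similarity group. A point $P\in X$ is *generic* if $\operatorname{td}(P/\mathbb Q)=\dim X$.

For a finite list $\Phi$ of rational functions over $\mathbb Q$, let $\operatorname{rk}\Phi$ be the rank of $d\Phi$ at a generic $P$. By the Jacobian criterion, it equals $\operatorname{td}(\Phi(P)/\mathbb Q)$. The conditional rank
$$\operatorname{rk}(\Phi\mid L)=\operatorname{rk}(\Phi\cup L)-\operatorname{rk}L=\dim d\Phi(\ker dL)$$
is monotone and submodular in $\Phi$, and nonincreasing in $L$. The following lemma is a form of Connelly's argument [12].

**Lemma 2.2.** *Let $P$ be generic and $\Phi(P')=\Phi(P)$. Then $d\Phi(P)$ and $d\Phi(P')$ have the same image. Moreover, there are generic points arbitrarily close to $P'$ with the same value of $\Phi$.*

*Proof.* Every tangent vector at $P$ has the form $DP$ for a derivation $D$ of $\mathbb R$. Applying $D$ to $\Phi(P)=\Phi(P')$ gives $d\Phi(P)DP=d\Phi(P')DP'$. This proves one inclusion. Equality follows because the rank is maximal at $P$.

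Near $P'$, the level set is therefore a semialgebraic manifold of dimension $\dim X-\operatorname{rk}\Phi$. Almost all its points have this transcendence degree over the countable field $\mathbb Q(\Phi(P))$. Such points are generic. ∎

## III. Local Rank Bounds

### A. Assumptions

**Assumption 3.1 (Connectivity).** The graph $\overline{\mathcal G}$ is 7-vertex-connected.

**Assumption 3.2 (Observed cameras).** Every observed camera measures at least nine bearings.

An unobserved camera measures at least seven bearings by Assumption 3.1.

### B. Structure of a Second Solution

Throughout this section, both assumptions hold and $\boldsymbol p$ is generic. We suppose that $(\boldsymbol p',\boldsymbol R')$ has the same bearings as $(\boldsymbol p,\boldsymbol R)$ but is not similar to it.

Multiplying $R_i$ and $R_i'$ on the right by a common generic rotation for each $i$, we may assume that $(\boldsymbol p,\boldsymbol R)$ is generic. Encode each bearing by two ratios of the coordinates of $R_i^\top(p_j-p_i)$. The signs of these coordinates and the failure of similarity are open conditions. By Lemma 2.2, we may therefore also assume that $(\boldsymbol p',\boldsymbol R')$ is generic.

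Put $Q_i=R_i'R_i^\top$. For each arc $e=(i,j)$ there is $\mu_e>0$ such that
$$p_j'-p_i'=g_e(p_j-p_i),\qquad g_e=\mu_eQ_i. \tag{3}$$
Let $\sigma_e$ be the similarity with linear part $g_e$ that sends $p_i,p_j$ to $p_i',p_j'$.

Arcs with the same $\sigma_e$ form a *class* $C$. We denote its similarity by $\sigma_C$, its linear part by $g_C$, and its set of endpoints by $\mathcal V(C)$. Two arcs at a common robot lie in the same class exactly when their matrices $g_e$ agree.

A *boundary robot* is one incident with at least two classes. A class is *large* if it has at least seven boundary robots, and *small* otherwise. A *small arc* is an arc of a small class.

**Lemma 3.3.** *There is a boundary robot. Every small class has at most six robots, and all of them are boundary robots.*

*Proof.* Suppose $\mathcal V(C)=\mathcal V$. Then $\boldsymbol p'=\sigma_C(\boldsymbol p)$. Each camera has two nonparallel bearings, so every $Q_i$ is the rotation of $\sigma_C$. The configurations would then be similar.

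Thus no class spans $\mathcal V$, and connectedness gives a boundary robot. If $\mathcal V(C)$ contains a nonboundary robot, the boundary robots of $C$ separate it from $\mathcal V\setminus\mathcal V(C)$. Hence $C$ is large. ∎

A boundary camera is *tied* if it has an outgoing arc in a large class, and *loose* otherwise. All outgoing arcs of a loose camera are small, and at most five of them lie in any one class.

We now replace each large class by a single body. The variables of the resulting space $X$ are a similarity $T_C$ for each large class, the positions of the boundary robots, and the orientations of the boundary cameras. Let $\mathcal F$ consist of three kinds of measurements:

- the bearing of each small arc;
- a *pin* $T_C^{-1}(p_v)$ for each large $C$ and each boundary robot $v\in\mathcal V(C)$;
- a *tie* $\operatorname{rot}(T_C)^\top R_v$ for each tied camera $v$, where $C$ is one large class containing an outgoing arc of $v$, and $\operatorname{rot}$ denotes the rotational part.

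Choose the $T_C$ generically over both configurations. Then
$$P=(T_C,p_v,R_v),\qquad P'=(\sigma_CT_C,p_v',R_v')$$
are generic points of $X$ with $\mathcal F(P)=\mathcal F(P')$. All measurements are invariant under a common similarity, so
$$\operatorname{rk}\mathcal F<\dim X. \tag{4}$$
Section IV will contradict (4).

### C. Two Basic Estimates

Fix a boundary robot $v$ and write $x=p_v$. Let $L_v\subseteq\mathcal F$ contain the measurements that do not involve $p_v$, and put
$$h_v(\Phi)=\operatorname{rk}(\Phi\mid L_v).$$
Let $K_v$ be the field generated by all coordinates of $P$ except $x$.

The space $\ker dL_v(P)$ is defined over $K_v$, whereas $x$ is generic over $K_v$. Consequently, a rank bound on this space for a matrix polynomial in $x$ over $K_v$ remains valid when $x$ is replaced by a variable.

**Lemma 3.4.**

*(a) Let $\Phi$ consist of pins and small outgoing arcs at $v$. Then $h_v(\Phi)$ is at least the rank of the linear map that sends $(t,\xi,\omega)$ to*
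$$t+g_C^{-1}\xi\in\mathbb R^3\quad\text{for each pin},$$
$$t+g_e^{-1}\xi+\omega\times d_e\in\mathbb R^3/\mathbb Rd_e\quad\text{for each arc }e=(v,j).$$
*Here $d_e=p_j-x$, and $\omega=0$ unless $v$ is loose.*

*(b) Let $Z$ be a list of rational functions, and put $K=K_v(Z(P'))$. Then*
$$\operatorname{td}(x/K)\ge3-\operatorname{rk}(Z\mid L_v).$$

*Proof.* (a) Normalize the output of each measurement by an invertible linear map. Then $t$ and $\omega$ give the Jacobian columns of $p_v$ and $R_v$ at $P$. By (3), $\xi$ gives the columns of $p_v'$ at $P'$. All these columns vanish on the rows of $L_v$. By Lemma 2.2, they lie in the image of $d(L_v\cup\Phi)(P)$. They therefore belong to $d\Phi(\ker dL_v)$.

(b) The values $L_v(P')=L_v(P)$ lie in $K_v$. Since $P'$ is generic, $K$ has transcendence degree at most $\operatorname{rk}(Z\mid L_v)$ over $K_v$. Now use $\operatorname{td}(x/K_v)=3$. ∎

We will combine part (b) with the following observation. If $a,b\in\mathbb R^3$ and $Q\in\mathrm{SO}(3)$ are defined over $K$, then
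$$x-a=\mu Q(x-b),\quad \mu>0,\quad \mu Q\ne I\quad\Longrightarrow\quad \operatorname{td}(x/K)\le1. \tag{5}$$
Indeed, if $\mu\ne1$, then $x$ is defined over $K(\mu)$. If $\mu=1$, then $I-Q$ has rank two, so $x$ lies on a line defined over $K$.

The *twist* of a camera $j$ is the vector field $s_j(y)=\dot p_j+\omega_j\times(y-p_j)$.

### D. Robots in Large Classes

**Lemma 3.5.** *Let $v$ be a boundary robot of a large class $C$. Then $h_v(\Phi)\ge5$ if $\Phi$ consists of the pin of $v$ in $C$ and one of the following:*

*(a) its pin in another large class;*

*(b) a small outgoing arc, provided that $v$ has an outgoing arc in $C$;*

*(c) a small incoming arc.*

*Proof.* Parts (a) and (b) follow from Lemma 3.4(a). In (a), the difference of the two matrices $g^{-1}$ has rank at least two. In (b), the matrices have the same rotation and different scales, so their difference is invertible.

For (c), let the arc be $(j,v)$. Let $Z$ be the pose of camera $j$ in the frame $T_C$. Apply $\sigma_C^{-1}$ to $P'$, which leaves $Z(P')$ unchanged. Then $p_v'=x$, and $p_j'$ and $Q_j$ are defined over $K_v(Z(P'))$. The arc is not in $C$, so (3) has the form (5). Lemma 3.4(b) gives $\operatorname{rk}(Z\mid L_v)\ge2$.

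Thus the elements of $\ker dL_v$ that keep $T_C$ at rest give camera $j$ at least two independent twists. Put $p_j=0$, and write these twists as $s_k(y)=t_k+\omega_k\times y$ for $k=1,2$.

The pin contributes three to the rank. If the arc contributed less than two more, we would have
$$\det(s_1(y),s_2(y),y)\equiv0.$$
The cubic part of this polynomial is $\|y\|^2\det(\omega_1,\omega_2,y)$. After a change of basis, we may therefore take $\omega_2=0$ and $t_2\ne0$. The polynomial is then $F_{t_2}(t_1,\omega_1;y)$. By (1), the two twists are dependent, a contradiction. ∎

### E. Loose Cameras

Three bearings to generic points have rank six with respect to the pose of the camera. It suffices to check one configuration. For the standard basis $\mathfrak e_1,\mathfrak e_2,\mathfrak e_3$, the conditions $t+\omega\times\mathfrak e_k\in\mathbb R\mathfrak e_k$ force $t=\omega=0$.

**Lemma 3.6.** *Let $v$ be loose, with $d\ge9$ outgoing arcs. Choose $a$ uniformly from $\{0,\ldots,d\}$, and let $\Phi$ be a uniformly random set of $a$ of these arcs. Then $\mathbb E\,h_v(\Phi)\ge6$. If a pin of $v$ is added to $\Phi$, the expectation is at least $7$.*

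*Proof.* We first show that any seven outgoing arcs have rank at least nine. By Lemma 3.4(a), it suffices to prove that
$$t+\mu_e^{-1}\eta+\omega\times d_e\in\mathbb Rd_e\quad\text{for these seven arcs} \tag{6}$$
forces $t=\eta=\omega=0$. If $\eta=0$, three arcs already give $t=\omega=0$.

Suppose $\eta\ne0$. Then $F_\eta(t,\omega;\cdot)$ vanishes at all seven $d_e$. Up to scale, a nonzero polynomial of this form depends on six parameters: two for the direction of $\eta$, and four more by (1). If it were nonzero, the 21 coordinates of the $d_e$ would have transcendence degree at most $6+7\cdot2=20$.

So the polynomial is zero, and (1) gives $\omega=0$ and $t=\kappa\eta$. At most one $d_e$ is parallel to $\eta$. By (6), at least six arcs have $\mu_e^{-1}=-\kappa$. These lie in one class, which is impossible for a loose camera.

Let $\bar h_a$ be the average rank of a set of $a$ arcs. This sequence is nondecreasing, and submodularity makes it concave. Its first four values are $0,2,4,6$, and $\bar h_7\ge9$. Linear interpolation gives
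$$\mathbb E\,h_v(\Phi)\ge9-\frac{9+7+5+3+2.25+1.5+0.75}{d+1}=9-\frac{28.5}{d+1}>6.$$
With a pin, the first three values are at least $3,5,6$. The same argument gives the lower bound
$$9-\frac{6+4+3+2.4+1.8+1.2+0.6}{d+1}=9-\frac{19}{d+1}>7.\qquad∎$$

### F. Incoming Bearings

Let $I$ be a set of at least two cameras that observe $v$ through small arcs. We write $h_v(I)$ for the rank of these arcs, and $g_j=\mu_jQ_j$ for the matrix of the arc $(j,v)$.

Let $U_I$ be the space of twists $(s_j)_{j\in I}$ arising from $\ker dL_v$, modulo those induced by a common similarity field. Define
$$E_{jk}(y)=\det\bigl(y-p_j,\;y-p_k,\;s_k(y)-s_j(y)\bigr).$$
With $b_{jk}=p_k-p_j$, we have
$$E_{jk}(y)=F_{b_{jk}}\bigl(\dot p_k-s_j(p_k),\,\omega_k-\omega_j;\,y-p_k\bigr).$$
This polynomial vanishes on the line $p_jp_k$. By (1), it vanishes identically exactly when the two cameras move by a common similarity field.

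For two or three cameras, the conditions $\dot p_v-s_j(x)\in\mathbb R(x-p_j)$ have a solution $\dot p_v$ exactly when all $E_{jk}(x)$ vanish. This is immediate in a basis containing the vectors $x-p_j$. Hence
$$h_v(I)=3+\operatorname{rank}\bigl((E_{jk}(x))_{j<k}\text{ on }U_I\bigr),\qquad |I|\in\{2,3\}. \tag{7}$$

**Lemma 3.7.** *If $|I|=3$ and $h_v(I)\le4$, then $\dim U_I\le1$.*

*Proof.* Let $I=\{1,2,3\}$, and suppose $\dim U_I\ge2$. By (7), the polynomial vectors $(E_{12},E_{13},E_{23})$ obtained from $u\in U_I$ are pairwise proportional over $\mathbb R(y)$. Unique factorization gives
$$E_{jk}=c_{jk}\,m(u),$$
where the $c_{jk}$ are fixed polynomials and the polynomial $m(u)$ is linear in $u$.

If two components vanish, the three angular velocities agree. After the common rotation is removed, two sides of the triangle keep their directions. This leaves one dimension modulo similarity fields, and none if the third component also vanishes. Thus $m$ is injective, and we may assume $c_{12},c_{13}\ne0$.

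*Case 1: some $m(u)$ has degree two.* The $c_{jk}$ are then constants. For this $u$, the forms $B(b_{12},\omega_2-\omega_1;\cdot)$ and $B(b_{13},\omega_3-\omega_1;\cdot)$ are nonzero and proportional.

If $c_{23}=0$, then $\omega_2=\omega_3$. Otherwise, $m(u)$ vanishes on the three side lines of the triangle, and hence on its plane. Let $n$ be the unit normal of that plane. For $b,z\perp n$,
$$B(b,\omega;z)=\bigl(n\cdot(b\times z)\bigr)\bigl(n\cdot(\omega\times z)\bigr).$$
So both $\omega_2-\omega_1$ and $\omega_3-\omega_1$ are parallel to $n$.

In either situation, these two vectors are parallel. The properties of $B$ then give $b_{12}\parallel b_{13}$, a contradiction.

*Case 2: all $m(u)$ are affine.* For $k=2,3$, we claim that either every $m(u)$ vanishes on the line $p_1p_k$, or every gradient $\nabla m(u)$ is parallel to $b_{1k}$.

If the first alternative fails, $c_{1k}$ vanishes on that line. Some $m(u)$ is nonconstant, so $c_{1k}$ has degree one, with gradient $\nu\perp b_{1k}$. Comparing quadratic parts gives
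$$(\nu\cdot z)(\nabla m(u)\cdot z)=B(b_{1k},\omega_k-\omega_1;z).$$
Taking $z\perp\nu,b_{1k}$ shows that $b_{1k}\cdot(\omega_k-\omega_1)=0$. The right side is then divisible by $b_{1k}\cdot z$, which proves the claim.

Each combination of the alternatives for $k=2,3$ leaves at most a one-dimensional space of affine functions. This contradicts the injectivity of $m$. ∎

**Lemma 3.8.** *For small incoming arcs at $v$:*

*(a) two arcs in different classes have rank $h_v=4$;*

*(b) three arcs in exactly two classes have rank at least $5$;*

*(c) four arcs in four different classes have rank at least $5$.*

*Proof.* Number the cameras of $I$ from $1$. Let $Z$ consist of the matrices $R_1^\top R_j$ and the vectors $R_1^\top(p_j-p_1)$, the latter divided by one fixed coordinate of $R_1^\top(p_2-p_1)$. Then $\operatorname{rk}(Z\mid L_v)=\dim U_I$.

Put $K=K_v(Z(P'))$. After applying a similarity to $P'$, we may assume that $p_j'$ and $Q_j$ are defined over $K$ for all $j\in I$. Lemma 3.4(b) gives
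$$\operatorname{td}(x/K)\ge3-\dim U_I. \tag{8}$$
By (3), $x$ is a zero of the polynomials
$$\Gamma_{jk}(y)=\det\bigl(p_k'-p_j',\;Q_j(y-p_j),\;Q_k(y-p_k)\bigr)\in K[y].$$

Let $\pi$ be the orthogonal projection along $p_k'-p_j'$. We use the following consequence of unique factorization: if two affine maps into a plane are everywhere parallel, and the first has linearly independent components, then the second is a constant multiple of the first.

If $\Gamma_{jk}\equiv0$, this gives $\pi Q_k(y-p_k)=c\,\pi Q_j(y-p_j)$, necessarily with $|c|=1$. Evaluation at $x$ gives $\mu_j=c\mu_k$. Hence $c=1$ and $g_j=g_k$. Thus $\Gamma_{jk}\not\equiv0$ whenever the two arcs lie in different classes.

(a) If the rank were three, (7) would give $U_I=0$. By (8), $x$ would be generic over $K$, contradicting $\Gamma_{12}(x)=0$.

(b) Suppose the rank is at most four. Lemma 3.7 and (8) give $\operatorname{td}(x/K)\ge2$. Let the arcs from cameras $1$ and $2$ share a class. Its similarity has rotation $Q_1$ and sends $p_1,p_2$ to $p_1',p_2'$, so it is defined over $K$. Apply its inverse to $P'$. Equation (3) for camera $3$ now has the form (5), a contradiction.

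(c) Suppose the rank is four. By (a) and Lemma 3.7, restriction to $U_{\{1,2\}}$ is injective on both $U_{\{1,2,3\}}$ and $U_{\{1,2,4\}}$, and these spaces have dimension one. The motions of two cameras determine a similarity field, so $\dim U_I\le1$. Hence $\operatorname{td}(x/K)=2$.

The polynomials over $K$ that vanish at $x$ are therefore the multiples of one polynomial $f$. It divides every $\Gamma_{jk}$.

Suppose $\deg f=2$. Each $\Gamma_{jk}$, and hence $f$, vanishes on the line through $p_j$ with direction $Q_j^{-1}(p_k'-p_j')$. For fixed $j$, these three directions are independent, because the four points $p_k'$ are not coplanar. Thus the affine map $\nabla f$ vanishes at four affinely independent points, which is impossible.

So $f=0$ is a plane $\Sigma$, and we may assume $p_1\notin\Sigma$. The components of $Q_1(y-p_1)$ are then linearly independent on $\Sigma$. Apply the observation about parallel maps to each $\Gamma_{1k}$ on $\Sigma$, and evaluate at $x$. This shows that $\mu_k/\mu_1\in K$. With $H_k=(\mu_k/\mu_1)Q_k$, it also gives
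$$H_1(y-p_1)-H_k(y-p_k)=\ell_k(y)(p_k'-p_1'),\qquad y\in\Sigma,$$
for affine functions $\ell_k$ over $K$. By (3), $\ell_k(x)=1/\mu_1$ for each $k$. Therefore the $\ell_k$ agree on $\Sigma$; call this function $\ell$.

Choose nonzero orthogonal directions $z,z'$ in $\Sigma$ with $d\ell(z)=0$. Then $H_kz=H_1z$ for every $k$. Each $H_k$ preserves orthogonality, so
$$d\ell(z')\,(p_k'-p_1')\perp H_1z,\qquad k=2,3,4.$$
The four points $p_k'$ are not coplanar, so $d\ell(z')=0$. Thus the $H_k$ agree on a plane. They are positive multiples of rotations, so they are equal. Then the $g_k$ are equal, a contradiction. ∎

**Lemma 3.9.**

*(a) Two loose cameras observe at most five common robots.*

*(b) If $v$ has at least seven small incoming arcs, four of them can be chosen so that any three have rank $h_v\ge5$.*

*Proof.* (a) Suppose that loose cameras $j,k$ observe six common robots, and let $v$ be one of these. On $\ker dL_v$, the polynomial $E_{jk}$ vanishes at the other five. Evaluation at five generic points is injective on a 5-dimensional space of polynomials, so $E_{jk}\equiv0$.

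By (7) and Lemma 3.8(a), the arcs $(j,v)$ and $(k,v)$ share a class. Its similarity is determined by $Q_j$ and the images of $p_j,p_k$, so it is the same for all six choices of $v$. This class has at least eight robots and is small, contradicting Lemma 3.3.

(b) At most five of the arcs lie in any class. If two classes contain at least two arcs each, take two from each and apply Lemma 3.8(b).

Otherwise, there are two arcs $e,e'$ that are alone in their classes among these arcs. Any pair containing $e$ or $e'$ has rank four. At most one further arc can extend such a pair to a triple of rank four. Indeed, two such arcs would give four arcs of rank four by submodularity, contrary to Lemma 3.8(b) or (c).

Choose $e''$ so that $\{e,e',e''\}$ has rank at least five. Its three pairs exclude at most three further arcs. One of the seven arcs remains available as the fourth choice. ∎

## IV. Uniqueness Analysis

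**Theorem 4.1 (Unique pose recovery).** *Let $\mathcal G$ satisfy Assumptions 3.1 and 3.2. Let $\boldsymbol p$ be generic, and let the camera orientations be arbitrary. Then every configuration with the same bearings is similar to $(\boldsymbol p,\boldsymbol R)$. Moreover, $(\mathcal G,\boldsymbol p)$ is IAR.*

*In particular, both conclusions hold at generic positions for every 7-connected camera–point network.*

*Proof.* Suppose a second solution exists, and form the system $\mathcal F$ of Section III.

*Step 1: a random schedule.* Call a boundary robot a *junction* if it belongs to at least two large classes. Call a loose camera *deferred* if it is a junction or is unobserved. Give every boundary robot an independent uniform label $\tau_v\in(0,1)$.

Introduce the variables of $X$, together with some measurements, in three phases.

1. Introduce all $T_C$ and the orientations of the tied cameras. Add the ties.
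2. Introduce the positions of the junctions in label order. Add the pins of each junction when it appears.
3. Introduce the remaining nondeferred boundary robots in label order. For such a robot $v$, introduce $p_v$, and also $R_v$ if $v$ is loose. Add its pin, if it has one, and all small arcs at $v$ whose variables are now present.

During the third phase, activate a deferred camera as soon as the positions of three robots that it observes are present. Introduce its missing variables and add those three arcs. An observed robot's position is never deferred, so every camera is eventually activated.

Define the *surplus* of a step as its increase in rank minus the dimension of its new variables. By (4), the total surplus is negative for every choice of labels. We will show that its expectation is nonnegative.

The first phase has surplus $-7$ per large class. Each activation has nonnegative surplus, because three bearings have rank six in the pose of the camera. When $p_v$ is introduced, all earlier measurements belong to $L_v$. Adding $\Phi$ at that step therefore raises the rank by at least $h_v(\Phi)$.

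*Step 2: junctions.* For each junction, fix two of its large classes in advance. By Lemma 3.5(a), their pins give surplus at least two. Credit one unit to each of these classes.

Let $C$ be another large class at this junction. During the second phase, we may move $T_C$ by any similarity field that vanishes at its earlier pins, rotating its tied orientations accordingly. This changes no earlier measurement, and it changes only the new pin of $C$.

The resulting changes span a space of dimension $3$, $3$ or $1$, according as the junction is the first, second or third in $C$. They vanish on all other new pins, so they add to the rank already counted. Credit this amount to $C$.

If $C$ has $n\geq1$ junctions, each supplies either one unit or an expected $\min(3n,7)/n$ units. The expected credit of $C$ is therefore at least
$$\min(n,7). \tag{9}$$

*Step 3: availability of incoming arcs.* Let $v$ be a nondeferred robot of the third phase, and let $(j,v)$ be a small arc. Define an event $\mathsf E_j$ as follows.

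- If $j$ is not deferred, $\mathsf E_j$ is the event $\tau_j<\tau_v$. Its probability is $1/2$.
- If $j$ is deferred, fix six robots in $\mathcal O_j\setminus\{v\}$. Then $\mathsf E_j$ is the event that at least three of them have labels below $\tau_v$. Its probability is $4/7$.

In either case, $\mathsf E_j$ implies that $(j,v)$ is added when $v$ appears. For distinct cameras $j,k$ of this kind, we claim that
$$\Pr(\mathsf E_j\cup\mathsf E_k)+\tfrac13\bigl(\Pr\mathsf E_j+\Pr\mathsf E_k\bigr)\ge1. \tag{10}$$

If neither is deferred, the left side equals $2/3+1/3$.

Suppose only $k$ is deferred. Then $\Pr(\mathsf E_j\setminus\mathsf E_k)$ equals $1/14$ if $j$ is among the six robots chosen for $k$, and $3/28$ otherwise. The left side is at least $4/7+1/14+5/14=1$.

Suppose both are deferred. By Lemma 3.9(a), their six-element sets share at most four robots. Conditioning on $\tau_v$ and the shared labels gives
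$$\Pr(\mathsf E_j\cap\mathsf E_k)=\mathbb E\bigl[\Pr(\mathsf E_j\mid\tau_v,\text{shared labels})^2\bigr].$$
By Jensen's inequality, this is nondecreasing in the number of shared robots. It suffices to treat four shared robots. For $\mathsf E_j\setminus\mathsf E_k$ to occur, exactly two or exactly one of them must precede $v$. Thus
$$\Pr(\mathsf E_j\setminus\mathsf E_k)=\int_0^1\Bigl[6\tau^2(1-\tau)^4\bigl(1-(1-\tau)^2\bigr)+4\tau^3(1-\tau)^3(1-\tau^2)\Bigr]d\tau=\frac{17}{315}.$$
The left side of (10) is at least $4/7+17/315+8/21=317/315$.

*Step 4: the third phase.* We show that a nondeferred robot of this phase has expected surplus at least one if it belongs to a large class, and at least zero otherwise. There are three cases.

*The robot $v$ is a loose camera.* It is observed, since it is not deferred, and so it has at least nine outgoing arcs. The arcs to robots with smaller labels are all added at its step, and they have the distribution in Lemma 3.6. That lemma gives the required surplus over the six new variables.

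*The robot $v$ belongs to a large class $C$ and is not a loose camera.* It is a boundary robot and not a junction, so it has a small arc. This arc is added at its step with probability at least $1/2$. If the arc is outgoing, then $v$ is tied and has an outgoing arc in $C$. The pin always gives rank three, and Lemma 3.5 gives rank five when the arc is present. The expected surplus is at least one.

*The robot $v$ is free and belongs to no large class.* It has at least seven small incoming arcs. Choose four as in Lemma 3.9(b), and number their cameras $1,\ldots,4$.

Each arc has rank two, and each pair has rank at least three. Two pairs of rank three cannot overlap, since their union would have rank at most four. We may thus assume that only $\{1,2\}$ and $\{3,4\}$ can have rank three.

Give these two pairs weight $w_{jk}=1$, and give the other four pairs weight $1/4$. For every $I\subseteq\{1,2,3,4\}$,
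$$h_v(I)\ge2|I|-\sum_{\{j,k\}\subseteq I}w_{jk}.$$
For three and four arcs, the right side is $4.5$ and $5$, respectively.

Take $I=\{j:\mathsf E_j\text{ occurs}\}$. The weights at each camera sum to $3/2$, and all weights sum to $3$. By (10),
$$\mathbb E\,h_v(I)\ge\sum_{j<k}w_{jk}\Bigl[\Pr(\mathsf E_j\cup\mathsf E_k)+\tfrac13\bigl(\Pr\mathsf E_j+\Pr\mathsf E_k\bigr)\Bigr]\ge3.$$
The expected surplus is nonnegative.

*Step 5: conclusion.* Suppose a large class has $n$ junctions and $m$ other boundary robots. Those $m$ robots are not deferred, because a loose camera in a large class is observed. By (9) and Step 4, the class receives expected credit at least $\min(n,7)+m$. This is at least seven, since $n+m\ge7$.

The credits therefore cover the cost of the first phase. The expected total surplus is nonnegative, contradicting (4). This proves uniqueness.

At generic positions, the bearing map has locally constant rank. Its level set is the 7-dimensional similarity orbit, so the solution space of (2) has dimension seven. Lemma 2.1 now gives IAR. ∎

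## V. Sharpness and Moving Teams

The first result adapts the clustered examples of Lovász and Yemini [7].

**Proposition 5.1 (Sharpness).**

*(a) For every $m\ge9$, there is a 6-connected camera–point network in which every camera measures at least $m$ bearings and no configuration is IAR. At generic positions, its bearings do not determine the poses up to similarity, even locally.*

*(b) There is a sensing graph with $\overline{\mathcal G}$ 8-connected in which every camera measures at least three bearings and no configuration is IAR.*

*Proof.* Take $n\ge8$ clusters indexed by $\mathbb Z_n$. Each consists of $m\ge9$ cameras that all observe $m$ further robots, called its points. Assigning a similarity field to each cluster gives $7n$ parameters.

(a) Join clusters $i$ and $i+k$, for $k=1,2,3$, by one arc from a camera to a point. Use distinct endpoints for all these arcs. The graph of clusters is 6-edge-connected, and each cluster remains connected after five vertex deletions. Thus $\overline{\mathcal G}$ is 6-connected.

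The $3n$ new arcs impose at most $6n$ conditions in (2). At generic positions, at least $n>7$ independent motions remain. The constant rank theorem gives the failure of local uniqueness. Semicontinuity of rank gives the failure of IAR everywhere.

(b) Start again from the disjoint clusters. For each $i$, let two points of cluster $i$ each observe one point in each of the clusters $i+1,i+2,i+3$. Choose these $2n$ groups of four robots to be disjoint.

Every cut of $\mathbb Z_n$ splits at least four windows of four consecutive indices, and hence at least eight groups. Deleting seven robots leaves each cluster connected and damages at most seven groups. Thus $\overline{\mathcal G}$ is 8-connected.

Each group adds three angles, so again at least $7n-6n>7$ independent motions remain. ∎

The observer of [1] needs IAR along an entire trajectory. Raising both thresholds by one gives this for almost every offset of a prescribed motion.

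**Proposition 5.2 (Moving teams).** *Let $\overline{\mathcal G}$ be 8-connected, and let every observed camera measure at least ten bearings. Then the positions at which two robots coincide or IAR fails form a set of codimension at least two in $\mathbb R^{3N}$.*

*Consequently, for every $C^1$ trajectory $\boldsymbol p(t)$ and almost every constant $\boldsymbol\varepsilon\in\mathbb R^{3N}$, the framework $(\mathcal G,\boldsymbol p(t)+\boldsymbol\varepsilon)$ is IAR at all times. If the trajectory is periodic, $\lambda_8$ has a positive lower bound along each such offset trajectory.*

*Proof.* The exceptional set is semialgebraic over $\mathbb Q$. It therefore suffices to exclude from it every $\boldsymbol p$ with $\operatorname{td}(\boldsymbol p/\mathbb Q)\ge3N-1$.

Choose $v$ so that the other positions are generic and $p_v$ has transcendence degree at least two over them. All positions are distinct, and Lemma 2.1 applies. The graph $\mathcal G-v$ satisfies the hypotheses of Theorem 4.1. Given a solution of (2), we may thus subtract a similarity field so that every robot other than $v$ is at rest.

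If two cameras observe $v$, then $p_v$ is not on the line through them, and $\dot p_v=0$.

Otherwise, $v$ observes at least seven robots. For each of them, with $d_j=p_j-p_v$, there is a scalar $\kappa_j$ such that
$$\omega_v\times d_j+\kappa_jd_j=-\dot p_v.$$
Suppose $(\dot p_v,\omega_v)\ne0$, and normalize one of its coordinates to one. Over the field generated by this pair, each $d_j$ has transcendence degree at most one. Indeed, it is determined by $\kappa_j$ if $\kappa_j\neq0$, and it lies on a line if $\kappa_j=0$. Seven of the $p_j$ would then have transcendence degree at most $5+3+7<21$, a contradiction.

The offsets that meet the exceptional set form a $C^1$ image of a semialgebraic set of dimension at most $3N-1$. They have measure zero. The periodic statement follows by compactness. ∎

For these periodic motions, Proposition 5.2 supplies the uniform IAR hypothesis of [1]. The anchor, excitation, gain and other hypotheses of that paper are still needed for its observer.

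## VI. Conclusions

Seven is the exact connectivity threshold for generic uniqueness and IAR in camera–point networks. The same threshold holds for arbitrary directed networks whose observed cameras measure at least nine bearings. These conditions can be checked by counting degrees and computing vertex connectivity, without any pose estimate.

The smallest number that can replace nine lies between four and nine, and we have not determined it. The uniqueness statement concerns exact body-frame bearings. For unsigned angles alone, we prove IAR but not global uniqueness. Quantitative bounds on $\lambda_8$, and an efficient method that finds the unique solution from an arbitrary initial estimate, are not provided here.

## References

[1] J. F. Presenza, L. J. Colombo, I. Mas, and J. I. Giribet, "Multi-robot bearing-based pose estimation via angle rigidity," arXiv:2606.03931, 2026.

[2] J. F. Presenza, L. J. Colombo, I. Mas, and J. I. Giribet, "Angle rigidity for pose estimation in time-varying multi-robot networks," arXiv:2604.11754, 2026.

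[3] G. Michieletto, A. Cenedese, and D. Zelazo, "A unified dissertation on bearing rigidity theory," *IEEE Trans. Control Netw. Syst.*, vol. 8, no. 4, 2021.

[4] W. Whiteley, "Some matroids from discrete applied geometry," in *Matroid Theory*, Contemp. Math., vol. 197, pp. 171–311, 1996.

[5] J. Huang, G. Jing, K. Zhao, and Y. Song, "Equivalent graphical conditions for angle rigidity and angle-based network localization," arXiv:2611.02764, 2026.

[6] O. Özyeşil and A. Singer, "Robust camera location estimation by convex programming," in *Proc. IEEE CVPR*, 2015.

[7] L. Lovász and Y. Yemini, "On generic rigidity in the plane," *SIAM J. Algebraic Discrete Methods*, vol. 3, pp. 91–98, 1982.

[8] B. Jackson and T. Jordán, "Connected rigidity matroids and unique realizations of graphs," *J. Combin. Theory Ser. B*, vol. 94, pp. 1–29, 2005.

[9] S. Villányi, "Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$," arXiv:2312.02028, 2023.

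[10] D. Garamvölgyi, B. Jackson, T. Jordán, and S. Villányi, "Sufficient conditions for bipartite rigidity, symmetric completability and hyperconnectivity of graphs," preprint, 2025.

[11] B. Jackson, T. Jordán, and S. Villányi, "Rank contributions of vertices in rigidity matroids of clique covered graphs," arXiv:2607.26266, 2026.

[12] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, pp. 549–563, 2005.

[13] S. Maybank, *Theory of Reconstruction from Image Motion*. Springer, 1993.
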